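\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\ta}{\theta}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\epsilon}

\newtheorem{assumption}{\it Assumption}
\newtheorem{property}{\bfseries Property}
\newtheorem{problem}{\bfseries Problem}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{remark}{\bfseries Remark}

\title{\LARGE \bf A Short Proof of the Tracking Error Bound for Safe Control of
Euler-Lagrange Systems with Limited Model Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem behind the safe controller
of Wang and Xu for Euler-Lagrange (EL) systems: under standard bounds on the
model, the disturbance, and the measurement error, their adaptive law keeps
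the velocity tracking error inside a prescribed ball. The composite barrier
Lyapunov function of the original proof is replaced by one observation. While
the error crosses a suitable layer near the boundary, an adaptive gain must
grow beyond the value at which it stops the crossing. The controller is
unchanged, the margin obtained is uniform in time, and the lower bound on the
proportional gain is removed. Solutions are global unless the virtual velocity
itself blows up, which globally Lipschitz virtual inputs exclude. The
consequences for joint space and task space safety, under the corresponding
control barrier conditions, are proved for completeness.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A control system is called safe if its state never leaves a given set. Control
Barrier Functions (CBFs) enforce this through an inequality on the input
\cite{ames}. Barrier Lyapunov Functions (BLFs) do so through a function that
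is infinite on the boundary of the set and bounded along solutions
\cite{tee,ren}.

For Euler-Lagrange (EL) systems with unknown dynamics, Molnar et al.\
\cite{molnar} generate a safe velocity with a CBF and then track it. Wang and
Xu \cite{wx} obtain exact safety in spite of disturbances and measurement
errors by confining the velocity tracking error to a ball of prescribed
radius. This confinement \cite[Theorem~1]{wx} is their main theorem, and it is
the only step that involves the unknown dynamics. Their proof adds the squares
of two parameter errors to a logarithmic BLF and derives
$\dot V\leq-\kappa V+K$ for the sum. It uses a lower bound on the proportional
gain, Young's inequality for the leakage terms, a logarithmic inequality from
\cite{ren}, and a barrier lemma from \cite{tee}. We know of no other proof.
The sequel \cite{pcbf} extends the architecture to strict-feedback systems
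with different tracking controllers.

Error bounds are proved more directly in funnel control, by a contradiction
near the boundary \cite{irs,survey}. Funnel techniques have also led to
model-free CBFs \cite{lanza}. In these works the gain is a static function of
the error that is infinite on the boundary. The argument does not apply as it
stands to \cite{wx}, where the barrier only drives the derivative of the gain,
so that the gain lags behind the error and also leaks away.

In this work, we handle the lag by comparing the growth of the error with the
growth of the gain. For monotone gains such comparisons are classical in
high-gain adaptive control \cite{wb,ir}; see \cite[Sec.~1.1]{survey}. Our
contribution is to notice that, near the boundary, the feedback term exactly
pays for the leakage, which reduces the comparison to the single line
\eqref{key}. The resulting proof has three advantages:
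\begin{enumerate}
\item It follows two scalars, the norm of the error and one adaptive gain. It
needs no composite Lyapunov function and none of the four ingredients listed
above.
\item It holds for every nonnegative proportional gain.
\item It shows that the inertia bound used by the controller need not be known
either, for globally Lipschitz virtual inputs, if uniformity of the margin in
time is not required.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:joint} proves the
main theorem and deduces joint space safety, Section~\ref{sec:task} treats the
task space, and Section~\ref{sec:conclusion} concludes. The two CBF deductions
follow \cite{wx}, and no novelty is claimed for them.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}
The symbol $\|\cdot\|$ stands for the Euclidean norm or its operator norm, and
gradients are row vectors. Solutions of differential equations are locally
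absolutely continuous, and differential relations hold almost everywhere.

\subsection{Euler-Lagrange Systems}
The plant is
\begin{equation}\label{el}
\dot q=\omega,\qquad M(q)\dot\omega=\tau-C(q,\omega)\omega-G(q)+\tau_d,
\end{equation}
with position $q\in\R^n$, velocity $\omega$, input $\tau$, measurable
disturbance $\tau_d(t)$, and continuous $M,C,G$. The controller sees $q$ and
$\hat\omega=\omega-\xi$, where the measurement error $\xi(t)$ is locally
absolutely continuous. The following hypotheses are those of \cite{wx}. As
there, all constants in them are positive.

\begin{assumption}\label{a1}
$\|\tau_d\|\leq D_0$.
\end{assumption}
\begin{assumption}\label{a2}
$\|\xi\|\leq D_1$ and $\|\dot\xi\|\leq D_2$.
\end{assumption}
\begin{property}\label{p1}
$M(q)$ is symmetric with eigenvalues in $[\la_1,\la_2]$ for all
$q$.\footnote{In \cite{wx} this is printed with the letter $q$ for both the
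position and the test vector. The proof there uses it in the present form.}
\end{property}
\begin{property}\label{p2}
$\|C(q,\omega)\|\leq\zeta_c\|\omega\|$ and $\|G(q)\|\leq\zeta_g$ for all
$q,\omega$.
\end{property}

\subsection{Problem Statement}
\begin{problem}\label{prob}
Let $h$ be twice differentiable. Knowing only $\la_2$ and $D_1$ among the data
above, keep $q$ in $\C_q=\{q:h(q)\geq0\}$ (joint space), or keep a given
output $p=f(q)\in\R^k$ in $\C_p=\{p:h(p)\geq0\}$ (task space).
\end{problem}

Our aim is to prove, as simply as possible, the guarantees that \cite{wx}
gives for this problem.

\section{Joint Space Safe Control}
\label{sec:joint}

\subsection{Method Overview}
The design of \cite{wx} introduces a virtual velocity $\mu$, a virtual input
$\nu$, and the tracking error $e_q=\hat\omega-\mu$. Then \eqref{el} splits
into the \emph{proxy subsystem}
\begin{equation}\label{proxy}
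\dot q=\mu+e_q+\xi,\qquad\dot\mu=\nu,
\end{equation}
and the \emph{virtual tracking subsystem}
\begin{equation}\label{vts}
\dot e_q=M^{-1}(\tau-C\omega-G+\tau_d)-\dot\xi-\nu.
\end{equation}
The input $\tau$ has to keep $\|e_q\|$ below a prescribed $L>0$, and $\nu$ has
to keep $q$ safe given that bound. Put
\[
r=\|e_q\|,\quad w(r)=\frac{r}{L^2-r^2},\quad
\varphi=(\|\hat\omega\|+D_1)^2.
\]
In this notation the controller of \cite{wx} reads
\begin{subequations}\label{ctrl}
\begin{align}
\tau&=-\la_2\mathcal N e_q,\label{tau}\\
\mathcal N&=k_1+\frac{(\hat\ta_1\varphi)^2}{\hat\ta_1\varphi r+\ep_1}
+\frac{\hat\ta_2^2}{\hat\ta_2r+\ep_2}+\frac{\|\nu\|^2}{\|\nu\|r+\ep},
\label{gain}\\
\dot{\hat\ta}_1&=w(r)\varphi-\ga_\ta\hat\ta_1,\qquad
\dot{\hat\ta}_2=w(r)-\ga_\ta\hat\ta_2.\label{adapt}
\end{align}
\end{subequations}

We allow any $\nu=\nu(t,q,\mu,\hat\omega)$ that is measurable in $t$,
continuous in the other arguments, and bounded on bounded sets. We call $\nu$
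\emph{Lipschitz} if it is also globally Lipschitz in $(q,\mu,\hat\omega)$,
uniformly in $t$. This includes every locally bounded measurable signal
$\nu(t)$.

The closed-loop state $(q,\mu,e_q,\hat\ta_1,\hat\ta_2)$ ranges over the open
set $\Omega=\{r<L,\ \hat\ta_1>0,\ \hat\ta_2>0\}$. By Carath\'eodory's
existence and continuation theorems \cite[Sec.~I.5]{hale}, a solution starts
from each point of $\Omega$ and extends to a maximal interval $[0,T)$. If
$T<\infty$, it does not stay in any compact subset of $\Omega$.

\subsection{Adaptive Control for the Virtual Tracking Subsystem}
The next theorem contains \cite[Theorem~1]{wx}, where in addition $e_q(0)=0$
and $k_1>(\ep+\ep_1+\ep_2)/L^2$.

\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a2} and Properties~\ref{p1}--\ref{p2} hold.
Apply \eqref{ctrl} with $\ep,\ep_1,\ep_2,\ga_\ta>0$, $k_1\geq0$,
$\hat\ta_1(0),\hat\ta_2(0)>0$, and $\|e_q(0)\|<L$. Then there is a constant
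$r_1$, independent of $\nu$, such that every maximal solution satisfies
\[
\|e_q(t)\|<r_1<L,\qquad t\in[0,T).
\]
Moreover, $T=\infty$ unless $\mu$ becomes unbounded in finite time. In
particular, if $\nu$ is Lipschitz, the bound holds for all $t\geq0$.
\end{theorem}

\begin{proof}
\emph{A scalar inequality.} Since $\varphi\geq\|\omega\|^2$ and
$\varphi\geq D_1^2>0$, the hypotheses give
$\|M^{-1}(\tau_d-C\omega-G)-\dot\xi\|\leq c\varphi$, where
$c=\frac{\zeta_c}{\la_1}+\frac{\zeta_g+D_0+\la_1D_2}{\la_1D_1^2}$.
Use $\la_2M^{-1}\succeq I$ in \eqref{vts}, discard the first and third terms
of \eqref{gain}, and apply $A^2/(A+\delta)\geq A-\delta$ ($A\geq0$,
$\delta>0$) to the other two:
\begin{align}
e_q^\top\dot e_q&\leq(c\varphi+\|\nu\|)r-\mathcal Nr^2\nonumber\\
&\leq(c-\hat\ta_1)\varphi r+\ep+\ep_1.\label{basic}
\end{align}
Dividing by $r$ and setting $\ta=c+2(\ep+\ep_1)/(LD_1^2)$, we get
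\begin{equation}\label{radial}
\dot r\leq(\ta-\hat\ta_1)\varphi\qquad\text{whenever }r\geq L/2.
\end{equation}

\emph{A layer that cannot be crossed.} The function $w$ increases to infinity
on $[0,L)$, and its integral diverges. So we can choose
$\max\{L/2,r(0)\}\leq r_0<r_1<L$ with
\begin{equation}\label{layer}
w(r_0)D_1^2\geq\ga_\ta\ta,\qquad\int_{r_0}^{r_1}w(s)\,ds>\ta^2.
\end{equation}
Suppose that $r$ reaches $r_1$, for the first time at $t_1$, and let $t_0$ be
the last earlier time at which $r=r_0$. On $[t_0,t_1]$ we have
$w\varphi\geq\ga_\ta\ta$, so \eqref{radial} and \eqref{adapt} give
\begin{equation}\label{key}
w\dot r\leq\ta w\varphi-\hat\ta_1w\varphi
\leq\ta(w\varphi-\ga_\ta\hat\ta_1)=\ta\dot{\hat\ta}_1.
\end{equation}
Integration over $[t_0,t_1]$ yields $\ta^2<\ta\hat\ta_1(t_1)$. Thus
$\hat\ta_1>\ta$ near $t_1$, and $r$ is decreasing there by \eqref{radial}.
This contradicts the choice of $t_1$. Hence $r<r_1$ on $[0,T)$.

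\emph{Continuation.} Suppose that $T<\infty$ and $\mu$ is bounded. Then $q$,
$\varphi$, and $w(r)$ are bounded. By \eqref{adapt}, each $\hat\ta_i$ is
bounded and at least $\hat\ta_i(0)e^{-\ga_\ta T}$. The solution thus stays in
a compact subset of $\Omega$, which is impossible. If $\nu$ is Lipschitz,
Gronwall's inequality applied to \eqref{proxy} bounds $(q,\mu)$ on bounded
time intervals, because $\|e_q\|<L$ and $\|\xi\|\leq D_1$.
\end{proof}

\begin{remark}
The proviso on $\mu$ is implicit in \cite{wx} and cannot be avoided: for $n=1$
and $\nu=1+\mu^2$, the virtual velocity blows up whatever $\tau$ is. The lower
bound on $k_1$, in contrast, is superfluous. This matters for the gains
simulated in \cite[Sec.~V]{wx}. There $k_1$ is $0.1$ and $3$, while
$(\ep+\ep_1+\ep_2)/L^2$ is $1/3$ and $12$, respectively.
\end{remark}

\begin{remark}
The elementary bounds behind \eqref{basic} also appear in \cite{wx}, and
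lumping uncertainties into one unknown multiple of a known function is
standard in robust adaptive control \cite{pi}. The rest of the Lyapunov
analysis is replaced by \eqref{key}. It says that $\hat\ta_1$ must gain more
than $\ta$ while $r$ passes from $r_0$ to $r_1$, however fast or slow the
passage is.
\end{remark}

The next two remarks go beyond the statement of \cite[Theorem~1]{wx} and are
not used later.

\begin{remark}
The Lyapunov proof also shows that the adaptive gains are bounded. This is
easily recovered. Clearly
$\hat\ta_2\leq\max\{\hat\ta_2(0),w(r_1)/\ga_\ta\}$. For
$b=\int_0^rw(s)\,ds$, \eqref{basic} and \eqref{adapt} give
\[
\dot b+\dot{\hat\ta}_1\leq(c+1-\hat\ta_1)w\varphi
+\frac{\ep+\ep_1}{L^2-r_1^2}-\ga_\ta\hat\ta_1.
\]
The right side is negative once $\hat\ta_1$ exceeds a fixed constant. Since
$b$ is bounded, so is $\hat\ta_1$.
\end{remark}

\begin{remark}
Let $\nu$ be Lipschitz, and replace $\la_2$ in \eqref{tau} by $a\la_2$ with an
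arbitrary $a>0$. Then still $T=\infty$ and $\|e_q\|<L$, so $\la_2$ need not be
known. Indeed, if $T<\infty$, the Gronwall estimate bounds $\nu$ on $[0,T)$,
and $\|\nu\|$ can be absorbed into $c\varphi$ by enlarging $c$. Keeping only
the second term of \eqref{gain} gives $\dot r\leq a(\ta-\hat\ta_1)\varphi$ for
$r\geq L/2$, with a new constant $\ta>0$. With $a\ta^2$ in place of $\ta^2$ in
\eqref{layer}, the same crossing argument keeps $r$ away from $L$ on $[0,T)$,
and the continuation step gives a contradiction. No margin uniform in time is
claimed in this case.
\end{remark}

\subsection{CBF-based Control for the Proxy Subsystem}
Write $d=e_q+\xi$ and $\Delta=D_1+L$, so that $\|e_q\|<L$ implies
$\|d\|<\Delta$. For constants $\la,\ga,\beta>0$, the quantities used in
\cite[Theorem~2]{wx} are
\begin{align*}
\Psi_1&=\frac{\pa h}{\pa q},\qquad
\bar h=\Psi_1\mu-\frac{\|\Psi_1\|^2}{2\beta}-\frac{\beta\Delta^2}{2}+\la h,\\
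\Psi_0&=\frac{\pa\bar h}{\pa q}\mu
-\Big\|\frac{\pa\bar h}{\pa q}\Big\|\Delta+\ga\bar h.
\end{align*}

\begin{theorem}[\cite{wx}]\label{joint}
Consider a solution of \eqref{proxy}--\eqref{vts} on $[0,T)$ with
$\|e_q\|<L$. Suppose that\\
(i) $h\geq0$ and $\bar h\geq0$ at $t=0$;\\
(ii) $\nu$ is continuous, and $\Psi_0+\Psi_1\nu\geq0$ whenever $q\in\C_q$.\\
Then $h(q(t))\geq0$ on $[0,T)$.
\end{theorem}

\begin{proof}
Along the solution, $h$ and $\bar h$ are differentiable at every $t$. The
chain rule and a completion of squares give
\begin{align}
\dot{\bar h}+\ga\bar h&\geq\Psi_0+\Psi_1\nu,\label{c1}\\
\dot h+\la h-\bar h&=\frac{\|\Psi_1^\top+\beta d\|^2}{2\beta}
+\frac{\beta(\Delta^2-\|d\|^2)}{2}>0.\label{c2}
\end{align}
Suppose that $h$ takes a negative value, and let
$t_*=\inf\{t:h(q(t))<0\}$. Then $q\in\C_q$ on $[0,t_*]$ and $h=0$ at $t_*$. By
\eqref{c1}, $e^{\ga t}\bar h$ is nondecreasing on $[0,t_*]$, so
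$\bar h\geq0$ at $t_*$. By \eqref{c2}, $\dot h>0$ at $t_*$, contrary to the
definition of $t_*$.
\end{proof}

Under (i) and (ii), with a Lipschitz $\nu$, Theorems~\ref{main} and
\ref{joint} together give $h(q(t))\geq0$ for all $t\geq0$. This is the joint
space guarantee of \cite{wx} for Problem~\ref{prob}.

\section{Task Space Safe Control}
\label{sec:task}
Let $p=f(q)$ and $J=\pa f/\pa q$, so that $\dot p=J(\mu+d)$. The virtual
tracking subsystem is still \eqref{vts}, and Theorem~\ref{main} applies as it
is. We take $f$ twice differentiable, which is needed for $\Phi_0$ below to be
defined. Treating $p,q,\mu$ as independent variables, set
\begin{align*}
\Phi_1&=\frac{\pa h}{\pa p}J(q),\qquad
\bar h=\Phi_1\mu-\frac{\|\Phi_1\|^2}{2\beta}-\frac{\beta\Delta^2}{2}+\la h,\\
\Phi_0&=\frac{\pa\bar h}{\pa p}J\mu+\frac{\pa\bar h}{\pa q}\hat\omega
-\Big\|\frac{\pa\bar h}{\pa p}J\Big\|\Delta
-\Big\|\frac{\pa\bar h}{\pa q}\Big\|D_1+\ga\bar h.
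\end{align*}
In \cite[Theorem~3]{wx} the factor in front of $J$ in $\Phi_0$ is printed as
$\pa\bar h/\pa q$. That product is undefined for $k<n$, and we have corrected
the factor to $\pa\bar h/\pa p$.

\begin{theorem}[\cite{wx}]\label{task}
Consider a solution of \eqref{proxy}--\eqref{vts} on $[0,T)$ with
$\|e_q\|<L$, and let $f$ be twice differentiable. Suppose that\\
(i) $h\geq0$ and $\bar h\geq0$ at $t=0$;\\
(ii) $\nu$ is continuous, and $\Phi_0+\Phi_1\nu\geq0$ whenever $p\in\C_p$.\\
Then $h(p(t))\geq0$ on $[0,T)$.
\end{theorem}

\begin{proof}
Here $\dot h=\Phi_1(\mu+d)$ and
\[
\dot{\bar h}=\frac{\pa\bar h}{\pa p}J(\mu+d)
+\frac{\pa\bar h}{\pa q}(\hat\omega+\xi)+\Phi_1\nu.
\]
Since $\|d\|<\Delta$ and $\|\xi\|\leq D_1$, relations \eqref{c1} and
\eqref{c2} hold with $\Phi_i$ in place of $\Psi_i$. The rest of the proof of
Theorem~\ref{joint} applies with $p$ and $\C_p$ in place of $q$ and $\C_q$.
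\end{proof}

Again, the controller \eqref{ctrl} with a Lipschitz $\nu$ gives $T=\infty$.

\section{Conclusion}
\label{sec:conclusion}
The tracking error bound of Wang and Xu follows from one scalar inequality,
integrated across a layer near the boundary. Neither the proportional term nor
the second adaptive gain contributes to the argument. Of the barrier weight
$w$, it uses only that $w$ is nonnegative, continuous, increasing, and not
integrable on $[0,L)$. As in \cite{wx}, the torque is unconstrained, and input
saturation is not covered.

\end{document}
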